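\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}

\title{Optimal Black-Box Quantification of Differential Privacy: A Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much privacy loss can be certified by running a discrete algorithm as a black box on two neighboring databases. We construct a lower confidence bound for the privacy parameter that is valid for all such algorithms and, up to a polylogarithmic factor in the number of runs, optimal for each one of them. It matches every valid auditor, even one who is told all privacy losses, knows all output probabilities up to a small relative error, and does not know only which output carries which name. For $k$ equally likely outputs and $k^a$ runs with $a<1$, we compute the optimal bound exactly. It is a step function of $a$, determined by a moment problem that Gaussian quadrature solves. We also compute the best bound available to methods that select an event and then estimate its probabilities. That bound can be arbitrarily close to zero while the optimal one is infinite.
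\end{abstract}

\begin{IEEEkeywords}
Differential privacy, confidence bounds, instance optimality, event selection, Gaussian quadrature
\end{IEEEkeywords}

\section{Introduction}

\textit{Differential Privacy} (DP) \cite{DMNS} limits the effect that one individual can have on the output of a randomized algorithm. Call two databases \textit{neighboring} if they differ in one record.

\begin{definition}
An algorithm $A$ is $\epsilon$-differentially private if $\PP(A(x)\in E)\le e^{\epsilon}\,\PP(A(x')\in E)$ for all neighboring $x,x'$ and all events $E$.
\end{definition}

An auditor who cannot read the code of $A$ can still run it and try to prove that $\epsilon$ is large. Askin, Kutta and Dette \cite{AKD} base this task on the \textit{data-specific privacy violation} of two neighbors $x,x'$. Suppose that $A$ has outputs in $\mathbb N$, and let $P=(p_t)$ and $Q=(q_t)$ be the distributions of $A(x)$ and $A(x')$. The violation is then
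\[
\epsilon(P,Q)=\sup_t|\ln p_t-\ln q_t|,
\]
where outputs with $p_t=q_t=0$ are ignored throughout. Their MPL algorithm locates the worst output and gives an asymptotic lower confidence bound for its loss.

This leaves a basic question open. \textit{For a given algorithm and number of runs, what is the largest lower bound that any valid method can deliver, and which method delivers it?} The question is most pressing for large output spaces, where most outputs are seen once or never. We answer it in this work.

\subsubsection*{\textbf{Related work}}
StatDP \cite{StatDP}, DP-Sniper \cite{Sniper} and audits based on membership inference \cite{JUO} choose an event and estimate its two probabilities on fresh runs. Recent auditors for $f$-DP also work with rejection regions \cite{Askin25,Kutta26,Koskela}, and \cite{SWM} gives power guarantees when the optimal regions belong to a class of finite VC dimension. For $k$ outputs, Gilbert and McMillan \cite{GM} show that verifying approximate DP takes $k^{1-o(1)}$ runs and that pure DP cannot be verified. Liu and Oh \cite{LO} find the minimax rate for estimating the parameter $\delta$ of approximate DP. These limits describe the hardest algorithm in a class. They do not say what can be certified about a given one.

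Our tools come from the study of symmetric properties of distributions. Lower bounds by moment matching, with thresholds of the form $k^{1-1/r}$, go back to \cite{RRSS,Valiant}. Fitting a measure to the observed collision counts is the method of \cite{VV}. Matching moments within small windows is due to \cite{HJW}, and \cite{TKV} estimates moments of a population of coin biases. Gaussian quadrature is used for mixture estimation in \cite{WY}. Guarantees for individual instances are known for testing $P=Q$, which is the case $\epsilon=0$ \cite{Acharya,DK}.

\subsubsection*{\textbf{The role of event selection}}
The authors of \cite{AKD} identify the choice of an event as the main obstacle to privacy validation. MPL simplifies that choice, but it still commits to one output and certifies the loss there. For testing $P=Q$, selected events are known to be nearly minimax optimal over several classes \cite{GHP}. We show that the situation is different for quantifying privacy. The pattern of repeated outputs can prove that highly revealing outputs exist long before they can be located.

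\subsubsection*{\textbf{The benchmark}}
No general method can compete with an auditor who is handed the best event. We therefore withhold the names of the outputs from the competitor and tell it almost everything else. This models a black box whose output encoding carries no usable structure.

\begin{definition}\label{def:replica}
A \emph{relabeling} of $(P,Q)$ is its image under an injective map of the outputs into $\mathbb N$. A \emph{$\gamma$-replica} is a relabeling of a pair of distributions $(c_tp_t)_t$, $(c_tq_t)_t$ with $e^{-\gamma}\le c_t\le e^{\gamma}$ for all $t$.
\end{definition}

Replicas have exactly the same privacy losses as $(P,Q)$. The competitor may be designed for $(P,Q)$ and needs to have power only on its replicas. Some uncertainty about the probabilities is also part of the benchmark in \cite{DK}. Without it, a polynomial overhead is unavoidable already for testing $P=Q$ \cite{Acharya}.

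\subsubsection*{\textbf{This work}}
Section~\ref{sec:moment} expresses the certifiable privacy loss as a moment problem. Section~\ref{sec:main} presents our procedure, Local Moment Fitting (LMF), and the three theorems. Section~\ref{sec:ex} evaluates them on standard mechanisms. The longer proofs are in the Appendix.

\subsubsection*{\textbf{Main contributions}}
\begin{itemize}
\item A lower confidence bound that is valid uniformly over all discrete algorithms and matches the best competitor for each of them, up to a polylogarithmic factor in the number of runs (Theorem~\ref{thm:opt}).
\item The exact value of the best possible bound when there are polynomially fewer runs than outputs, for every distribution of the privacy loss (Theorem~\ref{thm:law}).
\item The exact value of the best bound based on event selection in the same regime (Theorem~\ref{thm:event}).
\end{itemize}

\section{Statistical preliminaries}

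\subsection{Confidence bounds}
A procedure has \textit{budget} $N$ if it runs $A$ at most $N$ times on each of $x$ and $x'$. A \textit{lower bound of level $\alpha$} is a statistic $L$ with $\PP(L\le\epsilon(P,Q))\ge1-\alpha$ for every pair $(P,Q)$. A \textit{test of level $\alpha$ for $\epsilon$} rejects with probability at most $\alpha$ whenever $\epsilon(P,Q)\le\epsilon$. Every lower bound yields such a test, which rejects if $L>\epsilon$.

We describe the loss at $t$ by $\theta_t=p_t/(p_t+q_t)$. Then $\epsilon(P,Q)\le\epsilon$ holds if and only if all $\theta_t$ lie in
\[
I_\epsilon=\Big[\frac1{1+e^{\epsilon}},\frac{e^\epsilon}{1+e^{\epsilon}}\Big],\qquad I_\infty=[0,1].
\]

\subsection{Fingerprints}
A \textit{batch} with parameter $n$ consists of a Poisson number of runs with mean $2n$. In each run a fair coin selects $x$ (label $1$) or $x'$ (label $0$). Put $\lambda_t=n(p_t+q_t)$. Independently for all $t$, output $t$ occurs $i$ times with label $1$ and $j$ times with label $0$ with probability $\pi_{ij}(\lambda_t,\theta_t)$, where
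\[
\pi_{ij}(\lambda,\theta)=e^{-\lambda}\lambda^{i+j}\,\frac{\theta^i(1-\theta)^j}{i!\,j!}.
\]
The labels of the successive occurrences of $t$ are independent Bernoulli variables with mean $\theta_t$. The \textit{fingerprint} $(F_{ij})_{i+j\ge1}$ records how many outputs have counts $(i,j)$.

The same rule defines a fingerprint for any \textit{configuration}, that is, any countable family of points $(\lambda_t,\theta_t)$ with $\sum_t\lambda_t<\infty$. For a measure $\nu$ on such points, write $\Lambda_{ij}(\nu)=\int\pi_{ij}\,d\nu$. We use the following theorem of Roos \cite{Roos}, in the form applied in \cite{Valiant}. It is stated there for finite index sets and extends by truncation.

\begin{lemma}\label{lem:roos}
Let $Z_t$ be independent. Suppose that each $Z_t$ takes the value $c$ with probability $\rho_{tc}$ and is void otherwise, where $\sum_{t,c}\rho_{tc}<\infty$. The total variation distance between $(\#\{t:Z_t=c\})_c$ and independent Poisson variables with the same means is at most
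\[
C\sum_c\frac{\sum_t\rho_{tc}^2}{\sum_t\rho_{tc}}\le C\sum_c\sup_t\rho_{tc}
\]
for an absolute constant $C$.
\end{lemma}

Consider a fixed configuration with counting measure $\mu_0$ and all $\lambda_t\le\tau\le1$. Compare it with a random configuration, drawn as a Poisson process of intensity $\nu$. The second fingerprint has independent Poisson entries with means $\Lambda_{ij}(\nu)$. By Lemma~\ref{lem:roos} and the Hellinger distance between Poisson laws, the two fingerprints have total variation distance at most
\begin{equation}\label{eq:tv}
\mathcal O(\tau)+\Big(\sum_{i+j\ge1}\big(\sqrt{\Lambda_{ij}(\mu_0)}-\sqrt{\Lambda_{ij}(\nu)}\big)^2\Big)^{1/2}.
\end{equation}

The next lemma turns an imitation of the fingerprint into a limit on all auditors.

\begin{lemma}\label{lem:mimic}
Fix $\epsilon\in(0,\infty)$ and $\alpha\in(0,1)$. Along a sequence $n\to\infty$, let pairs $(P,Q)$ and numbers $n'=n(1+o(1))$ be given. Suppose that there are random configurations, with all $\theta$-coordinates in $I_\epsilon$, whose fingerprints are within total variation distance $o(1)$ of the fingerprint of a batch from $(P,Q)$ with parameter $n'$. Then every test of level $\alpha$ for $\epsilon$ with budget $n/2$ rejects with probability at most $\alpha+o(1)$ on some relabeling of $(P,Q)$.
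\end{lemma}

\section{Privacy loss as a moment problem}\label{sec:moment}

Let $\mu$ be the distribution of $\theta_T$ for $T\sim(P+Q)/2$. It has mean $1/2$, and we call it the \textit{loss distribution}. Suppose for the moment that all outputs are equally likely. An output that occurs $r$ times then provides $r$ tosses of a coin whose bias is drawn from $\mu$. Many such outputs reveal the first $r$ moments of $\mu$, although no single bias can be estimated.

\begin{definition}
For $r\ge1$, let $\epsilon_r(\mu)$ be the smallest $\epsilon\in[0,\infty]$ such that some probability measure on $I_\epsilon$ has the same first $r$ moments as $\mu$. Let $\epsilon_\infty(\mu)$ be the smallest $\epsilon$ with $\mu(I_\epsilon)=1$.
\end{definition}

The minima exist by compactness. We have $0=\epsilon_1\le\epsilon_2\le\dots\le\epsilon_\infty$, and $\epsilon_\infty$ is the true violation. In the variable $v=2\theta-1$, the interval $I_\epsilon$ is given by $|v|\le\tanh(\epsilon/2)$.

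\begin{proposition}\label{prop:gauss}
Suppose that $\mu$ has at least $s$ support points. Let $v_1<\dots<v_s$ be the zeros of its orthogonal polynomial of degree $s$ in the variable $v$. Then
\[
\tanh\big(\epsilon_{2s-1}(\mu)/2\big)=\max(|v_1|,|v_s|).
\]
If $\mu$ has exactly $s$ support points, then $\epsilon_{2s-1}=\epsilon_\infty$. If $\mu$ is symmetric about $1/2$ and $s\ge2$, then $\epsilon_{2s-2}=\epsilon_{2s-1}$.
\end{proposition}

\begin{IEEEproof}
The Gaussian quadrature rule is a probability measure with positive weights on $v_1,\dots,v_s$ that has the same first $2s-1$ moments as $\mu$ \cite[Section 3.4]{Szego}. This gives ``$\le$''.

Let $\nu$ be any probability measure with these moments and put $h(v)=\prod_{i<s}(v-v_i)$. Evaluating by the quadrature rule gives $\int(v-v_s)h^2\,d\nu=0$ and $\int h^2\,d\nu>0$. Hence $\nu$ has a support point in $[v_s,\infty)$. In the same way it has one in $(-\infty,v_1]$, which gives ``$\ge$''.

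If $\mu$ has exactly $s$ support points, these are the $v_i$. If $\mu$ is symmetric, then symmetrizing a measure that matches $2s-2$ moments also matches the next, odd moment of $v$.
\end{IEEEproof}

By convex separation, $\epsilon<\epsilon_r(\mu)$ holds exactly if there is a polynomial $g$ of degree at most $r$ with
\begin{equation}\label{eq:cert}
g\ge0\ \text{ on } I_\epsilon\qquad\text{and}\qquad\int g\,d\mu<0.
\end{equation}
Events correspond to special polynomials. The set of outputs with counts $(i,j)$ tests the polynomial $(\theta_+-\theta)\theta^i(1-\theta)^j$, where $\theta_+=\max I_\epsilon$. The best such choice leads to
\[
\epsilon^{\ev}_r(\mu)=\ln\max\Big\{\frac{\int\theta^r d\mu}{\int\theta^{r-1}(1-\theta)d\mu},\frac{\int(1-\theta)^r d\mu}{\int(1-\theta)^{r-1}\theta\, d\mu}\Big\}.
\]
This number depends on $r$ moments only, so $\epsilon_r^{\ev}\le\epsilon_r$. The polynomial in the proof of Proposition~\ref{prop:gauss} may combine counts with both signs, which an event cannot do. The two quantities are related like the power method and the Lanczos method for a largest eigenvalue \cite{KW}.

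\section{Certifying the privacy violation}\label{sec:main}

\subsection{A statistical procedure}

Fix $n$, and put $R=\lceil\ln n\rceil$ and $S=R^{13}$. LMF, given in Algorithm~\ref{alg}, treats rare outputs jointly through their fingerprint. It sorts frequent outputs into groups of similar probability and similar loss, and estimates moments within each group.

A group has a center $c$ and a block length $b$. We call it \textit{regular} if $\sigma^2:=c(1-c)\ge1/R$. For a regular group and $y\in\{0,1\}^b$, define
\[
\psi_l(y)=\binom bl^{-1/2}\sum_{D\subset\{1,\dots,b\},\,|D|=l}\ \prod_{i\in D}\frac{y_i-c}{\sigma}.
\]
If the $y_i$ are independent with mean $\theta$, the expectation of $\psi_l$ is
\[
M_l(\theta)=\binom bl^{1/2}\Big(\frac{\theta-c}{\sigma}\Big)^l.
\]

\begin{algorithm}[t]
\caption{Local Moment Fitting with parameter $n$}\label{alg}
\small
\begin{enumerate}
\item Draw $S$ batches. Let $S\hat\lambda_t$ be the number of occurrences of $t$, and let $\hat\theta_t$ be the fraction with label $1$. Call $t$ \textit{frequent} if $\hat\lambda_t\ge1/R$. All other outputs, seen or not, are \textit{rare}.
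\item For frequent $t$, round $\hat\lambda_t$ down to a number $\lambda=R^{-1}(1+1/R)^j$ with integer $j\ge0$. Put $b=\lceil R^3\lambda\rceil$ and $w=R^{-4}b^{-1/2}$. Round $\hat\theta_t$ to a nearest multiple $c$ of $w$. Outputs with the same $(\lambda,c)$ form a group $G$ with window $J_G=[c-w,c+w]$.
\item Draw $S$ fresh batches. Let $\bar F_{ij}$ be the average of the $S$ fingerprints of the rare outputs.
\item For each regular group, cut the first $R^9b$ fresh labels of each member into blocks of length $b$. Form $R^2$ piles, each with $R^7$ blocks from every member. For $1\le l\le R$, average $\psi_l$ over each pile and let $\hat M_{G,l}$ be the median of these averages.
\item Return $LB=\inf\{\epsilon\ge0:\text{(F1) and (F2) hold}\}$.
\end{enumerate}
Abort with $LB=0$ if more than $5nS$ runs are required or if there are too few labels in step 4.
\end{algorithm}

The last step asks whether a private algorithm could explain the estimates:
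\begin{itemize}
\item[(F1)] There is a measure $\nu_0$ on $(0,2/R]\times I_\epsilon$ with
\[
\big|\sqrt{\Lambda_{ij}(\nu_0)}-\sqrt{\bar F_{ij}}\big|\le R^{-2},\quad 1\le i+j\le R.
\]
\item[(F2)] For each group there is a probability measure $\nu_G$ on $J_G\cap I_\epsilon$ which, if $G$ is regular, satisfies
\[
\Big|\int M_l\,d\nu_G-\hat M_{G,l}\Big|\le R^{-3}|G|^{-1/2},\quad1\le l\le R.
\]
\end{itemize}
Each unknown measure is subject to $\mathcal O(R^2)$ linear inequalities. LMF has budget $5n\lceil\ln n\rceil^{13}$. It ignores the names of the outputs and needs no information about their number.

\begin{proposition}\label{prop:valid}
There is an absolute constant $n_0$ such that for all $n\ge n_0$ and all $(P,Q)$, the following holds on an event $\Omega$ of probability at least $1-1/n$.
\begin{itemize}
\item[i)] LMF does not abort, and every rare $t$ has $\lambda_t\le2/R$.
\item[ii)] Every frequent $t$, with group $G$, satisfies $\lambda_t\ge1/(2R)$, $|\hat\lambda_t/\lambda_t-1|\le1/R$ and $\theta_t\in J_G$.
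\item[iii)] The inequalities in (F1) and (F2) hold for the true measures $\mu_0=\sum_{t\text{ rare}}\delta_{(\lambda_t,\theta_t)}$ and $\mu_G=|G|^{-1}\sum_{t\in G}\delta_{\theta_t}$.
\end{itemize}
In particular, $LB\le\epsilon(P,Q)$ on $\Omega$.
\end{proposition}

As in \cite{AKD}, one can maximize $LB$ over $B$ pairs of databases to bound the global or the data-centric privacy parameter. The error probability is then at most $B/n$.

\subsection{Optimality for every algorithm}

Our main result makes no assumption on the number of outputs, their probabilities or their losses.

\begin{theorem}\label{thm:opt}
Let $\epsilon\in(0,\infty)$, $\alpha\in(0,1)$ and $\gamma>0$. There is an $n_1=n_1(\epsilon,\alpha,\gamma)$ such that the following holds for all $n\ge n_1$ and all pairs $(P,Q)$ on $\mathbb N$.

Suppose that some test of level $\alpha$ for $\epsilon$ with budget $n/2$ rejects with probability at least $\alpha+\gamma$ on every $\gamma$-replica of $(P,Q)$. Then LMF with parameter $n$ satisfies
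\[
\PP\big(\epsilon\le LB\le\epsilon(P,Q)\big)\ge1-1/n.
\]
If $\max_t(p_t+q_t)<1/(2nR)$, it suffices that the test has this power on all relabelings.
\end{theorem}

The proof starts from the measures in (F1) and (F2). Whenever they exist, we assemble them into a random $\epsilon$-private algorithm that cannot be told from a replica with $n/2$ runs.

\subsection{The exact limit for large output spaces}

We now evaluate the optimal bound for sequences of pairs with the following property.
\begin{itemize}
\item[(S)] The pair $(P_k,Q_k)$ has outputs $1,\dots,k$, with $p_t+q_t=2/k$. Its loss distribution $\mu_k$ converges weakly to $\mu$, and $\epsilon(P_k,Q_k)\le\epsilon_\infty(\mu)$.
\end{itemize}
Every algorithm with densities on $\mathbb R$ yields such a sequence: round its output into $k$ intervals of equal probability under $(P+Q)/2$. The $\theta_t$ are then averages of the original function $\theta$ over the intervals, and they converge to it in $L^1$. A discrete algorithm can first be made continuous by adding uniform noise on $[0,1)$, which preserves $\mu$.

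In the next two theorems the budget is $N=\lfloor k^a\rfloor$, where
\begin{equation}\label{eq:range}
1-\frac1r<a<1-\frac1{r+1}
\end{equation}
for an integer $r\ge1$. Many outputs then occur $r$ times, and typically none occurs more often.

\begin{theorem}\label{thm:law}
Assume (S) and \eqref{eq:range}, and let $k\to\infty$.
\begin{itemize}
\item[i)] LMF, with the largest parameter allowed by the budget, satisfies $LB\to_P\epsilon_r(\mu)$.
\item[ii)] Let $L$ be lower bounds of level $\alpha$, which may be designed for $(P_k,Q_k)$, and let $\epsilon>\epsilon_r(\mu)$. Then $\PP(L>\epsilon)\le\alpha+o(1)$ on some relabeling of $(P_k,Q_k)$.
\end{itemize}
\end{theorem}

We compare this limit with event selection. An \textit{event-based bound of level $\alpha$} has two stages, each with budget $N$. The first chooses a function $\omega:\mathbb N\to[0,1]$ by an arbitrary rule. The second uses fresh runs to compute $L$. Given the first stage, and whichever pair $(P,Q)$ generates the fresh runs, it must guarantee
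\[
\PP\big(L\le|\ln P(\omega)-\ln Q(\omega)|\big)\ge1-\alpha.
\]
Here $P(\omega)=\sum_t\omega_tp_t$ and $\infty-\infty:=0$. Indicator functions give events, and other choices of $\omega$ give randomized attacks. MPL has this two-stage form with a single output, except that its confidence level is asymptotic.

\begin{theorem}\label{thm:event}
Assume (S) and \eqref{eq:range}, and relabel the outputs by a uniformly random permutation of $\{1,\dots,k\}$.
\begin{itemize}
\item[i)] There are event-based bounds of level $\alpha$ with $L\to_P\epsilon_r^{\ev}(\mu)$.
\item[ii)] All event-based bounds of level $\alpha$ satisfy $\PP(L>\epsilon)\le\alpha+o(1)$ for every $\epsilon>\epsilon_r^{\ev}(\mu)$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

Each mechanism below is spread over $k$ outputs as in (S). All four loss distributions are symmetric. The values are limits as $k\to\infty$.

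\begin{example}[Randomized Response]
At privacy level $\epsilon$ we have $v=\pm\tanh(\epsilon/2)$, so $\epsilon_2=\epsilon$. LMF recovers the true parameter for every $a>1/2$. In contrast,
\[
\epsilon_r^{\ev}=\ln\frac{\cosh(r\epsilon/2)}{\cosh((r-2)\epsilon/2)}<\epsilon
\]
for all $r$. No event-based bound is consistent for any $a<1$.
\end{example}

\begin{example}[Laplace Mechanism]
Under $(P+Q)/2$, the log-likelihood ratio $\ell$ has atoms of mass $(1+e^{-\epsilon})/4$ at $\pm\epsilon$ and density $e^{-\epsilon/2}\cosh(\ell/2)/4$ between them. We have $v=\tanh(\ell/2)$. For every symmetric $\mu$,
\[
\tanh(\epsilon_2/2)=\sqrt{\EE v^2},\qquad\tanh(\epsilon_2^{\ev}/2)=\EE v^2.
\]
Take $\epsilon=0.2$, the high privacy regime of \cite{AKD}, and $1/2<a<2/3$. The optimal bound is about $0.194$, and the best event-based bound is about $0.019$.
\end{example}

\begin{example}[Unbounded loss]
For the densities $2t$ and $2(1-t)$ on $[0,1]$, the measure $\mu$ is uniform and $\epsilon_r^{\ev}=\ln r$. The largest zero of the Legendre polynomial of degree $s$ is $1-\Theta(s^{-2})$ \cite[Section 6.21]{Szego}. Thus $\epsilon_r=2\ln r+\mathcal O(1)$, and event selection certifies about half of what is possible.
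\end{example}

\begin{example}[Occasional disclosure]
Suppose that $A$ reveals its input with probability $\delta\in(0,1)$ and reveals nothing otherwise. Then $\theta\in\{0,1/2,1\}$ and $\epsilon_4=\infty$. For every $a>3/4$, LMF refutes all finite privacy levels. However, for $r\ge2$,
\[
\epsilon_r^{\ev}=\ln\big(1+2^{r-1}\delta/(1-\delta)\big).
\]
For any fixed $a<1$, this is arbitrarily small if $\delta$ is a small enough constant.
\end{example}

\section{Conclusion}

For discrete algorithms with an unknown output encoding, a single procedure certifies every privacy level that a tailored auditor can certify, at a polylogarithmic cost in runs. On large output spaces its limit is the solution of a moment problem, and event selection can fall arbitrarily far below that limit.

Our results concern pure DP and given pairs of databases. An auditor who can rely on structure in the outputs, such as a smooth density in low dimension, may do better. We have not optimized the logarithmic factors. As stated they are far too large for practical use, and reducing them is a natural next step.

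\appendices
\section{Proofs and technical details}

Throughout, $n$ is taken to be sufficiently large. Note that $e^{-cR^2}$, for fixed $c>0$, and $(2/R)^R$ decay faster than any power of $n$.

\subsection{Proof of Lemma~\ref{lem:mimic}}

\textit{Removing the names.} Let $\phi$ be the rejection probability of the test as a function of its two samples. For $m\ge n$, let $\phi_m$ be the average of $\phi$ over all injective renamings of the observed outputs into $\{1,\dots,m\}$. It depends only on which runs gave equal outputs. There are finitely many such patterns, so $\phi_m$ converges to some $\phi_\infty$ along a subsequence.

Given any pair, map its $m$ most likely outputs (all, if there are fewer) into $\{1,\dots,m\}$ by a uniformly random injection, and map the others beyond $m$. As $m\to\infty$, the samples avoid the other outputs with probability tending to one. Hence $\EE\phi_\infty$ is a limit of averages of $\EE\phi$ over relabelings. It follows that $\phi_\infty$ has level $\alpha$, and that its power is at least the infimum of the power of $\phi$ over relabelings.

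We can apply $\phi_\infty$ to the fingerprint of a batch. Order the runs at random, use the first $\lfloor n/2\rfloor$ with each label, and accept if there are too few. This test has level $\alpha$ for every value of the batch parameter. At parameter $n'$ it loses only $o(1)$ in power.

\textit{Balancing the configuration.} For the random configuration, put $U_t=\lambda_t\theta_t$ and $V_t=\lambda_t(1-\theta_t)$, with sums $U$ and $V$. If $U=V>0$, it describes a batch with parameter $U$ from a pair with violation at most $\epsilon$. It remains to enforce $U=V$ at a cost of $o(1)$ in total variation.

Let $X=\sum iF_{ij}$. Given $U$, this variable is Poisson with mean $U$. By assumption its law is within $o(1)$ of the Poisson law with mean $n'$. Thus $X/n'\to_P1$, which forces $U/n'\to_P1$. The conditional central limit theorem gives, for real $z$,
\[
\EE e^{\mathrm iz(X-n')/\sqrt{n'}}=e^{-z^2/2}\,\EE e^{\mathrm iz(U-n')/\sqrt{n'}}+o(1).
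\]
The left side tends to $e^{-z^2/2}$, so $U=n'+o_P(\sqrt n)$. The same holds for $V$.

Suppose that $U>V$, the other case being symmetric. Replace $U_t$ by
\[
U_t'=\max\{(1-\beta)U_t,\ e^{-\epsilon}V_t\},
\]
where $\beta$ is the smallest number with $\sum_tU_t'=V$. All ratios $U_t'/V_t$ remain in $[e^{-\epsilon},e^\epsilon]$. Put $\kappa=1-e^{-\epsilon/2}$. The outputs with $U_t\ge e^{-\epsilon/2}V_t$ contribute at least $\kappa U$ to $U$, and for $\beta\le\kappa$ they satisfy $U_t'=(1-\beta)U_t$. Therefore, with probability tending to one, $\beta\le(U-V)/(\kappa U)=o_P(n^{-1/2})$. We obtain
\[
\sum_t\big(\sqrt{U_t}-\sqrt{U_t'}\big)^2\le\beta^2U=o_P(1).
\]
So the law of the Poisson counts changes by $o(1)$ in total variation. On the balanced configurations the test rejects with probability at most $\alpha$, which proves the lemma.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:valid}}

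We analyze the experiment without the cap on the number of runs. That number is Poisson with mean $4nS$, so it exceeds $5nS$ with exponentially small probability.

\textit{First stage.} At most $4nR$ outputs have $\lambda_t\ge1/(2R)$. For each of them, the Chernoff bound gives $|\hat\lambda_t/\lambda_t-1|\le1/R$ except with probability $2e^{-R^{10}/6}$.

For the other outputs, use that a Poisson variable $Z$ with mean $z$ satisfies $\PP(Z\ge m)\le z\,\PP(Z\ge m-1)$ for $m\ge1$. With $m=R^{12}$ and $z=S\lambda_t\le m/2$, the probability that any of them is frequent is at most $2nSe^{-cR^{12}}$ for an absolute $c>0$. This proves the statements about $\lambda_t$.

Given the numbers of occurrences, a frequent output has at least $S\lambda$ labels. Since $b\le2R^3\lambda$, we have $S\lambda w^2\ge R^2/2$. By Hoeffding's inequality, $|\hat\theta_t-\theta_t|\le w/2$ except with probability $2e^{-R^2/4}$. Then $\theta_t\in J_G$.

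\textit{Second stage.} Condition on a first stage with these properties. A frequent output needs $R^9b\le S\lambda_t/2$ labels. It receives them except with probability $e^{-R^{12}/16}$.

The variable $X=S\bar F_{ij}$ is a sum of independent indicators with mean $S\Lambda_{ij}(\mu_0)$. The Chernoff bound and the inequality $y\ln(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ give $\PP(|\sqrt X-\sqrt{\EE X}|\ge d)\le2e^{-d^2}$. So each inequality in (F1) fails for $\mu_0$ with probability at most $2e^{-R^9}$.

Now take a regular group and $\theta\in J_G$. Put $u=(\theta-c)/\sigma$, $z_i=(y_i-c)/\sigma$ and
\begin{equation}\label{eq:xi}
\xi=\sqrt b\,w/\sigma^2\le R^{-3}.
\end{equation}
Then $\EE z_i=u$, $bu^2\le\xi^2$, and $\EE z_i^2=1+(\theta-c)(1-2c)/\sigma^2\le1+\xi$. Sorting pairs of index sets by the size $l-j$ of their intersection gives
\[
\EE\psi_l^2=\sum_j\binom lj\binom{b-l}j(\EE z_1^2)^{l-j}u^{2j}\le(1+\xi+\xi^2)^l,
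\]
which is at most $2$ for $l\le R$. The average over a pile thus has mean $\int M_l\,d\mu_G$ and variance at most $2R^{-7}/|G|$. It deviates by more than $R^{-3}|G|^{-1/2}$ with probability at most $1/4$. The median of $R^2$ independent piles does so with probability at most $e^{-R^2/8}$. A union bound over polynomially many events completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}}

By Proposition~\ref{prop:valid}, it suffices to show that $LB\ge\epsilon$ everywhere on $\Omega$. Suppose otherwise. Then for arbitrarily large $n$ there are a pair, a test as in the theorem, and an outcome in $\Omega$ with $LB<\epsilon$. Fix these outcomes. They determine the rare outputs, the groups, and measures $\nu_0,\nu_G$ as in (F1) and (F2). From now on these objects are deterministic.

Call a group \textit{critical} if $J_G\not\subset I_\epsilon$. By (F2) every window meets $I_\epsilon$, so a critical window contains an endpoint of $I_\epsilon$. There are $\mathcal O(R^2)$ rounded values $\lambda$, each with at most six critical windows. Hence there are $\mathcal O(R^2)$ critical groups. Since $w\le R^{-5}$ and $0<\epsilon<\infty$, critical groups are regular and their windows avoid $1/2$. All other frequent outputs have $\theta_t\in I_\epsilon$.

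\textit{Step 1: A replica.} For all $t$ in a critical group $G$, put
\[
\lambda_t'=\lambda_G':=\frac{\sum_{s\in G}\lambda_s(2\theta_s-1)}{\sum_{s\in G}(2\theta_s-1)}.
\]
For all other $t$, put $\lambda_t'=\lambda_t$. The weights $2\theta_s-1$ have a common sign, so Proposition~\ref{prop:valid} ii) gives $\lambda_t'/\lambda_t=1+\mathcal O(1/R)$. Moreover,
\[
\sum_t\lambda_t'(2\theta_t-1)=\sum_t\lambda_t(2\theta_t-1)=0.
\]
Thus $\sum_t\lambda_t'\theta_t$ and $\sum_t\lambda_t'(1-\theta_t)$ have a common value $n'=n(1+\mathcal O(1/R))$. The distributions
\[
p_t'=\lambda_t'\theta_t/n',\qquad q_t'=\lambda_t'(1-\theta_t)/n'
\]
form a $\gamma$-replica, and $(\lambda_t',\theta_t)_t$ is its configuration at parameter $n'$. If $\max_t(p_t+q_t)<1/(2nR)$, there are no frequent outputs and the replica is $(P,Q)$ itself.

\textit{Step 2: A private imitation.} We change this configuration in two ways, independently. The rare outputs are replaced by a Poisson process of intensity $\nu_0$. In each critical group, the $\theta_t$ are replaced by independent draws from $\nu_G$. All $\theta$-coordinates now lie in $I_\epsilon$. In both configurations the fingerprint is a sum of independent contributions from the rare outputs and from the groups. We can therefore compare these contributions separately.

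\textit{Step 3: Rare outputs.} Both $\mu_0$ and $\nu_0$ satisfy the inequalities in (F1). The terms with $i+j\le R$ in \eqref{eq:tv} hence sum to $\mathcal O(R^{-2})$. For either measure $\nu$, we have
\[
\int\lambda\,d\nu\le e^{2/R}\big(\Lambda_{10}(\nu)+\Lambda_{01}(\nu)\big)=\mathcal O(n).
\]
In particular, the Poisson process is almost surely a configuration. Also,
\[
\sum_{i+j>R}\Lambda_{ij}(\nu)\le\int\lambda^{R+1}d\nu\le(2/R)^R\,\mathcal O(n)=o(1).
\]
By \eqref{eq:tv} with $\tau=2/R$, the rare contributions differ by $o(1)$.

\textit{Step 4: Critical groups.} Fix a critical group with $K\le4nR$ members. Let $f_\theta$ be the law of $b$ independent Bernoulli variables with mean $\theta$. To generate the counts of a member, draw $y_t\sim f_{\theta_t}$ and read a Poisson number of its entries, with mean $\lambda_G'$. As $b\ge R^2$ and $b\ge R^3\lambda_G'/2$, this number exceeds $b$ with probability at most $e^{-R^2}$, which is negligible.

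The Poisson mean is the same for all members, which was the purpose of Step 1. It therefore suffices to compare the multisets $\{y_t:t\in G\}$. In the imitation, the $y_t$ are independent draws from $\tilde f=\int f_\theta\,d\nu_G$. We pass through independent draws from $\bar f=\int f_\theta\,d\mu_G$.

Put $f_*(y)=\min_{t\in G}f_{\theta_t}(y)$ and $\rho_{ty}=f_{\theta_t}(y)-f_*(y)$. The multiset of the replica can be generated as follows. Each member produces the value $y$ with probability $\rho_{ty}$ and is void otherwise. The void members then draw from $f_*$, normalized. Independent draws from $\bar f$ arise in the same way, with $\rho_{ty}$ replaced by its average over $t$. By Lemma~\ref{lem:roos}, the first phases of both experiments are close to the same Poisson vector. The distance between the two multisets is thus at most a constant times
\begin{align*}
\sum_y\max_t\rho_{ty}&\le\int_{J_G}\sum_y|\partial_\theta f_\theta(y)|\,d\theta\\
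&\le\int_{J_G}\sqrt{\frac b{\theta(1-\theta)}}\,d\theta=\mathcal O(R^{-4}).
\end{align*}
The second inequality is Cauchy--Schwarz.

It remains to compare $\bar f$ and $\tilde f$. With $u$ and $z_i$ as in the previous proof,
\[
\frac{f_\theta(y)}{f_c(y)}=\prod_{i=1}^b(1+uz_i)=\sum_{l=0}^bM_l(\theta)\psi_l(y).
\]
The $\psi_l$ are orthonormal under $f_c$, and $|M_l|\le\xi^l$ on $J_G$. Both $\mu_G$ and $\nu_G$ satisfy the inequalities in (F2). With \eqref{eq:xi}, this gives
\begin{equation}\label{eq:chi}
\sum_y\frac{(\bar f(y)-\tilde f(y))^2}{f_c(y)}\le\frac{4R^{-5}}K+4\sum_{l>R}R^{-6l}.
\end{equation}
Let $Y=\{y:|\sum_i(y_i-c)|\le R\sqrt b\}$. For $y\in Y$ and $\theta\in J_G$, the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ yields
\[
\ln\frac{f_\theta(y)}{f_c(y)}\ge-R\xi-\xi^2\ge-\ln2.
\]
So $\bar f\ge f_c/2$ on $Y$. Since $bw\le\sqrt b$, Hoeffding's inequality gives $f_\theta(Y^c)\le2e^{-2(R-1)^2}$ for all $\theta\in J_G$. Together with \eqref{eq:chi},
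\begin{align*}
h^2&:=\sum_y\Big(\sqrt{\bar f(y)}-\sqrt{\tilde f(y)}\Big)^2\\
&\le\sum_{y\in Y}\frac{(\bar f(y)-\tilde f(y))^2}{\bar f(y)}+\bar f(Y^c)+\tilde f(Y^c)\\
&=\mathcal O(R^{-5}/K).
\end{align*}
The $K$-fold products have total variation distance at most $\sqrt{Kh^2}=\mathcal O(R^{-5/2})$.

\textit{Step 5: Conclusion.} Summing over the $\mathcal O(R^2)$ critical groups and adding Step 3, the fingerprints of the replica and of its imitation differ by $o(1)$. By Lemma~\ref{lem:mimic}, the test rejects with probability at most $\alpha+o(1)$ on some relabeling of the replica. This contradicts the assumption.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:law}}

\textit{Part ii).} If $\epsilon\ge\epsilon_\infty(\mu)$, the claim follows from (S) and the level of $L$. So let $\epsilon_r<\epsilon<\epsilon_\infty$. Let $\mathcal M\subset\mathbb R^r$ be the convex set of moment vectors of probability measures on $I_\epsilon$. We claim that the moment vector of $\mu$ is an interior point of $\mathcal M$.

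Let $\nu$ be a matching measure on $I_{\epsilon_r}$. If the claim fails, a supporting hyperplane gives a nonzero polynomial $g$ of degree at most $r$ with $g\ge0$ on $I_\epsilon$ and $\int g\,d\nu=0$. Then $\nu$ is supported on zeros of $g$ in the interior of $I_\epsilon$. These zeros are multiple, so there are at most $r/2$ of them. The product of the corresponding squared linear factors has degree at most $r$ and integral zero under $\nu$, hence also under $\mu$. This forces $\mu(I_\epsilon)=1$, a contradiction.

Thus, for large $k$, some probability measure $\nu_k$ on $I_\epsilon$ has the same first $r$ moments as $\mu_k$. Put $n=2N$ and $\lambda=2n/k$. The measures $k\,\delta_\lambda\otimes\mu_k$ and $k\,\delta_\lambda\otimes\nu_k$ have equal $\Lambda_{ij}$ for $i+j\le r$. For each of them, the remaining $\Lambda_{ij}$ sum to at most $k\lambda^{r+1}$, which tends to zero by \eqref{eq:range}. Now \eqref{eq:tv} and Lemma~\ref{lem:mimic} prove part ii).

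\textit{Part i).} Here $n=k^{a-o(1)}$ and $\lambda=2n/k$. On $\Omega$ all outputs are rare. By \eqref{eq:range}, $m:=ke^{-\lambda}\lambda^r/r!\to\infty$. Let $\epsilon<\epsilon_r$, and write the polynomial in \eqref{eq:cert} as $g=\sum_ig_i\binom ri\theta^i(1-\theta)^{r-i}$. Every measure $\nu_0$ on $(0,2/R]\times I_\epsilon$ satisfies $\sum_ig_i\Lambda_{i,r-i}(\nu_0)\ge0$. For the true measure,
\[
\sum_ig_i\Lambda_{i,r-i}(\mu_0)=m\int g\,d\mu_k\le-c\,m
\]
for some $c>0$ and large $k$. If (F1) held on $\Omega$, the two sums would differ by only $\mathcal O(\sqrt m)$. Hence $LB\ge\epsilon$ on $\Omega$.

Conversely, LMF ignores names and eventually has level $\alpha$ for every fixed $\alpha>0$. Part ii) therefore gives $\PP(LB>\epsilon)\to0$ for $\epsilon>\epsilon_r$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:event}}

Consider a batch with $n$ proportional to $N$, and put $\lambda=2n/k$. Let $E_{ij}$ be the set of outputs with counts $(i,j)$, including $(0,0)$. For $i+j\le r-1$ we have $k\lambda^{i+j}\to\infty$. For continuous $g:[0,1]\to[0,1]$, Chebyshev's inequality gives
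\begin{equation}\label{eq:lln}
\frac{i!\,j!}{k\lambda^{i+j}}\sum_{t\in E_{ij}}g(\theta_t)\to_P\int g(\theta)\theta^i(1-\theta)^j\,d\mu.
\end{equation}

\textit{Part i).} For $r=1$, take $L=0$. Otherwise assume by symmetry that the first ratio defines $\epsilon_r^{\ev}$. Use a batch with $n=N/2$, which respects the budget with probability tending to one, and select $E=E_{r-1,0}$. By \eqref{eq:lln}, $\ln(P(E)/Q(E))\to_P\epsilon_r^{\ev}$. Moreover, $NP(E)$ is of order $k\lambda^r\to\infty$. One-sided binomial confidence limits of level $\alpha/2$ for $P(E)$ and $Q(E)$ thus have errors $o_P(P(E))$. The logarithm of their ratio is the required bound.

\textit{Part ii).} We may assume that $\epsilon_r^{\ev}<\epsilon<\infty$. Then $r=1$ or $\mu((0,1))>0$, so
\[
\bar\theta_{ij}=\frac{\int\theta^{i+1}(1-\theta)^j\,d\mu}{\int\theta^i(1-\theta)^j\,d\mu}
\]
is defined for $i+j\le r-1$. Weighting a measure by $\theta$ increases its mean, and weighting it by $1-\theta$ decreases its mean. Hence $\bar\theta_{ij}\le\bar\theta_{r-1,0}\le\theta_+-2d$ for some $d>0$, where $\theta_+=\max I_\epsilon$.

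Give the first stage a batch with $n=2N$, which contains enough runs with probability tending to one. If $\omega=0$, the claim follows from the level of $L$. Otherwise rescale so that $\sup_t\omega_t=1$.

Condition on the counts of the original outputs and on everything that the first stage sees, including its coins. This fixes $\omega$. Within each $E_{ij}$, the matching between names and original outputs is still uniformly random. By \eqref{eq:lln}, with probability tending to one, the average of $\theta_t$ over each $E_{ij}$ with $i+j\le r-1$ is at most $\theta_+-d$.

In that case, let $W$ be the total weight of the names in $E_{ij}$ and consider
\[
X_{ij}=\sum_{t\in E_{ij}}\omega_t(\theta_t-\theta_+).
\]
Its conditional mean is at most $-dW$. Its conditional variance is at most $W$, because draws without replacement are negatively correlated and $0\le\omega_t\le1$. The inequality $(y-z)_+\le y^2/(4z)$ for $z>0$ gives $\EE(X_{ij})_+\le1/(4d)$.

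The expected number of outputs that occur at least $r$ times is at most $k\lambda^r$. Since
\[
P(\omega)-e^\epsilon Q(\omega)=\frac{2(1+e^\epsilon)}k\sum_t\omega_t(\theta_t-\theta_+),
\]
the positive part of this difference is $\mathcal O_P(1/k+\lambda^r)$, which is $o_P(1/N)$ by \eqref{eq:range}. The same holds with $P$ and $Q$ exchanged. Let $\Delta$ be the larger of the two positive parts.

Choose $t^*$ with $\omega_{t^*}\ge1/2$, and put $\eta=\min\{1,2\Delta/(e^\epsilon-1)\}$. Under the pair
\[
(1-\eta)P+\eta\delta_{t^*},\qquad(1-\eta)Q+\eta\delta_{t^*},
\]
the absolute log-ratio at $\omega$ is at most $\epsilon$. For this pair, the second stage reports $L>\epsilon$ with probability at most $\alpha$. Its $2N$ fresh runs are within total variation distance $2N\eta=o_P(1)$ of the actual ones. Hence $\PP(L>\epsilon)\le\alpha+o(1)$.\hfill$\blacksquare$

\end{document}
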